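\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{pro}[thm]{Problem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fI}{\mathfrak{I}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Linear Backward Stochastic Control Systems Associated with
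L\'evy Processes beyond Square Summability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear backward stochastic differential equations (BSDEs)
driven by Teugels martingales and a Brownian motion, when the matrices
$C^i$ in the drift term $\sum_iC^iz^i$ are not square summable.
Solutions and their drifts are required to be square integrable. For
bounded random coefficients, we show that unique solvability for all
terminal values forces $\sum_i|C^i|^2$ to be bounded. For constant
coefficients, we characterize uniqueness and existence separately.
Uniqueness holds if and only if $\sum_i(\tr C^iY)^2<\infty$ for every
$Y$ in the unital algebra generated by the coefficients of the state.
Existence for all terminal values is equivalent to a deterministic
condition, which is a rank condition when $(C^i)$ is periodic. We then
treat the backward linear-quadratic (BLQ) problem with uniformly
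positive weights. If the coefficients are constant and every terminal
value is feasible, its value is that of a problem in which some
components of the state have become controls, and it is described by a
projected Hamilton system. For constant coefficients we also determine
when using only finitely many Teugels martingales leaves a gap in the
value.
\end{abstract}

\section{Introduction}

The optimal control of a backward stochastic differential equation
(BSDE) starts from the fact that a control and a terminal value
determine one state. For Brownian noise and a Lipschitz generator, this
is the theorem of Pardoux and Peng \cite{PP}. If the equation is linear
and there are finitely many noises, bounded coefficients are enough to
make the generator Lipschitz.

A L\'evy process supplies infinitely many noises. Nualart and Schoutens
\cite{NS00} represented its square integrable functionals by means of
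the Teugels martingales $H^1,H^2,\dots$, and they solved the
corresponding Lipschitz BSDEs in \cite{NS01}. Bahlali, Eddahbi and
Essaky \cite{BEE} added an independent Brownian motion. Lipschitz
theories for more general infinite families of martingales can be found
in Cohen and Elliott \cite{CE} and Hamaguchi \cite{Ha}.

On the control side, Lim and Zhou \cite{LZ} solved the backward
linear-quadratic (BLQ) problem with Brownian noise. Random coefficients
were treated by Sun and Wang \cite{SW}, and indefinite weights by Sun,
Wu and Xiong \cite{SWX}. Tang and Zhang \cite{TZ} introduced the BLQ
problem driven by Teugels martingales and described its solution by a
stochastic Hamilton system. Their drift contains a series
$\sum_iC^iz^i$, and their Assumption 5.1 asks that the matrices $C^i$
be uniformly bounded.

A common bound on the matrices does not make this series Lipschitz in
$z\in l^2$. That requires a bound on $\sum_i|C^i|^2$, and this is the
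sense in which the proofs of \cite{TZ} use the assumption. It is
natural to ask what becomes of the state equation and of the BLQ
problem without such a bound. The case is not artificial. It arises as
soon as the drift depends on the response of the state to one jump size
that is not an atom of the L\'evy measure (Example \ref{ex:atom}).

The closest earlier results that we know are the following. For a
scalar state, $\sum_i|C^i|^2=\infty$ is the condition for asymptotic
arbitrage in a large market \cite{Hu,KK}, and non-uniqueness
corresponds to a failure of the law of one price, which \v Cern\'y and
Czichowsky \cite{CC} characterize for finitely many assets. Linear
Brownian BSDEs with several solutions appear in Jeanblanc and
R\'eveillac \cite{JR} and in Jackson and \v Zitkovi\'c \cite{JZ}, where
a triangular structure is also used to obtain well-posedness. In these
BSDEs the difficulty comes from coefficients that are unbounded in
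$(t,\omega)$. Here it is present for constant coefficients, and we know
of no earlier criterion for existence or for uniqueness.

In this paper we work with solutions whose drift is square integrable.
We first show that, for bounded random coefficients, the Lipschitz
condition is necessary for existence and uniqueness to hold together.
For constant coefficients, either property can hold without the other.
The directions in which $(C^i)$ is not square summable generate an
ideal in the algebra of the coefficients, and uniqueness holds exactly
when this ideal is nilpotent. We also give a necessary and sufficient
condition for existence for all terminal values. Both criteria involve
the Lipschitz part of the generator: an arbitrarily small term $Ay$ can
destroy uniqueness and create existence.

We then turn to the BLQ problem with uniformly positive weights.
Suppose that every terminal value is feasible and that the coefficients
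are constant or, more generally, satisfy Assumption \ref{ass:V}. We
prove that the state equation disappears from the problem along an
explicit subspace $V$. The value does not depend on the $V$-component
of the terminal value, and it is attained for at most one choice of
that component. The Hamilton system becomes uniquely solvable once its
state equation is projected onto $V^\perp$. Finally, for constant
coefficients, we characterize when truncation to finitely many Teugels
martingales recovers the value.

Section 2 fixes the notation and recalls the Lipschitz theory. Section
3 formulates the problem and proves the lemmas on which the rest
depends. The solvability criteria are proved in Section 4, and Section
5 deals with the BLQ problem.

\section{Notation and preliminaries}

Let $W$ be a $d$-dimensional Brownian motion and $L$ an independent
real L\'evy process on $[0,T]$, with Gaussian coefficient $\sigma$ and
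L\'evy measure $\nu$. We assume that $\nu$ has infinite support and
that $\int_{|x|\ge1}e^{\lambda|x|}\nu(dx)<\infty$ for some $\lambda>0$.
Let $(\F_t)$ be the augmented filtration of $(W,L)$, so that $\F_0$ is
trivial.

Denote by $\pi_0,\pi_1,\dots$ the orthonormal polynomials of
$\mu(dx)=x^2\nu(dx)+\sigma^2\delta_0(dx)$. The Teugels martingale $H^i$
is the combination of compensated power-jump processes whose
coefficients are those of $\pi_{i-1}$. Its jumps are
$\Delta L\,\pi_{i-1}(\Delta L)$. It is convenient to list all the
noises together:
\[
(X^1,X^2,\dots)=(W^1,\dots,W^d,H^1,H^2,\dots).
\]
Then $\la X^i,X^j\ra_t=\delta_{ij}t$, and every square integrable
martingale is a constant plus an integral
$\int z\,dX=\sum_i\int z^i\,dX^i$; see \cite{NS00,BEE}. Thus our $z$,
$C^i$ and $G^i$ collect the pairs $(q,z)$, $(B^i,C^i)$ and $(F^i,G^i)$
of \cite{TZ}.

For a subspace $R$ of a Euclidean space we use the following notation.
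\begin{itemize}
\item $\Pi_R$: the orthogonal projection onto $R$.
\item $Y^*$: the transpose of a matrix $Y$; also $\la Y,Z\ra=\tr YZ^*$.
\item $l^2(R)$: the square summable sequences in $R$.
\item $L^2(\F_t;R)$: the square integrable $\F_t$-measurable random
variables in $R$.
\item $M^2_\F(R)$, $l^2_\F(R)$: the predictable processes in $R$,
respectively in $l^2(R)$, that are square integrable for
$dt\otimes d\mathbb P$.
\item $S^2_\F(R)$: the adapted c\`adl\`ag processes in $R$ with
$\|y\|_S^2=\E\sup_t|y(t)|^2<\infty$.
\end{itemize}
Hilbert space norms are written $\|\cdot\|$, and ``a.e.'' refers to
$dt\otimes d\mathbb P$. A process in $S^2_\F$ is regarded as an element
of $M^2_\F$ through its left limits. A product of two linear spaces
means the span of the products of their elements.

In the next two lemmas, $A$ and $\Gamma^i$ are predictable processes of
linear maps of $R$, and $|A|^2+\sum_i|\Gamma^i|^2$ is bounded. The
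constant $K$ depends only on this bound and on $T$. These lemmas are the
linear cases of the results collected in \cite[Section 2]{TZ}.

\begin{lem}[SDE; see \cite{TW}]\label{lem:sde}
For $e\in L^2(\F_a;R)$, $f\in M^2_\F(R)$ and $w\in l^2_\F(R)$, the
equation
\[
dk=(Ak+f)\,dt+\sum_i\big(\Gamma^ik(t-)+w^i\big)\,dX^i,\qquad k(a)=e,
\]
has a unique solution in $S^2_\F(R)$ on $[a,T]$, and
$\|k\|_S\le K(\|e\|+\|f\|+\|w\|)$.
\end{lem}

\begin{lem}[BSDE; see \cite{BEE}]\label{lem:bsde}
For $\xi\in L^2(\F_T;R)$ and $f\in M^2_\F(R)$, the equation
\[
dy=-\Big[Ay+\sum_i\Gamma^iz^i+f\Big]dt+z\,dX,\qquad y(T)=\xi,
\]
has a unique solution in $S^2_\F(R)\times l^2_\F(R)$, and
$\|y\|_S+\|z\|\le K(\|\xi\|+\|f\|)$.
\end{lem}

We also use three classical theorems.
\begin{itemize}
\item A continuous linear surjection between $F$-spaces, that is,
topological vector spaces with a complete invariant metric, is open
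\cite[Chapter 2]{Ru}.
\item A bounded linear surjection between Banach spaces has a
continuous right inverse $\rho$, not necessarily linear, with
$\|\rho(x)\|\le K\|x\|$ (Bartle and Graves \cite{BG}).
\item In an algebra of nilpotent $n\times n$ matrices, every product of
$n$ elements is zero (Levitzki's theorem, see \cite{RR}).
\end{itemize}

\section{Formulation of the problem and preliminary lemmas}

For a control $u\in M^2_\F(\R^m)$ and a terminal value
$\xi\in L^2(\F_T;\R^n)$, consider
\begin{equation}\label{eq:state}
dy=-\big[Ay+\cC z+Du\big]dt+z\,dX,\qquad y(T)=\xi,
\qquad\text{where }\ \cC z=\sum_{i=1}^\infty C^iz^i.
\end{equation}
The first assumption below is in force throughout. The second is used
only where stated.

\begin{ass}\label{ass:bdd}
The processes $A$ and $C^i$ in $\R^{n\times n}$, and $D$ in
$\R^{n\times m}$, are predictable, and each of them is bounded. The
bound may depend on $i$.
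\end{ass}

\begin{ass}\label{ass:const}
The matrices $A$, $D$ and $C^i$ do not depend on $(t,\omega)$.
\end{ass}

Let $\cZ$ be the space of all $z\in l^2_\F(\R^n)$ for which the series
$\cC z$ converges a.e.\ and its sum lies in $M^2_\F(\R^n)$. A
\emph{solution} of \eqref{eq:state} is a pair
$(y,z)\in S^2_\F(\R^n)\times\cZ$ satisfying the equation. When
$\sum_i|C^i|^2$ is bounded, this is the usual notion. We call $(y,z,u)$
an \emph{admissible triple}, and write $\cA(\xi)$ for the set of
admissible triples with terminal value $\xi$. We say that $\xi$ is
\emph{feasible} if $\cA(\xi)\ne\emptyset$. A process $z$, or a triple,
is \emph{finite} if $z^i=0$ for all $i$ beyond some deterministic
index.

\begin{exa}\label{ex:first}
Let $n=1$, $A=D=0$ and $C^i=1$. Put $p(t)=\lceil(T-t)^{-2}\rceil$. By
Lemma \ref{lem:sde}, the equation
\[
dk=\frac{k(t-)}{(T-t)p(t)}\sum_{i\le p(t)}dX^i,\qquad k(0)=1,
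\]
has a solution in $S^2_\F(\R)$. Then $y=(T-t)k$ and
$z^i=1_{\{i\le p(t)\}}k(t-)/p(t)$ solve \eqref{eq:state} with $\xi=0$,
although $y(0)=T$. The form of $y$ is that of the price process in
\cite[Example 3.5]{CC}.
\end{exa}

\begin{pro}\label{pro:main}
For which coefficients does \eqref{eq:state} have at most one solution?
For which does it have a solution for every $\xi$?
\end{pro}

We shall often run the equation forward, with a process
$g\in M^2_\F(\R^n)$ in place of $\cC z$:
\begin{equation}\label{eq:fwd}
dy=-[Ay+g+Du]\,dt+z\,dX,\qquad y(a)=e.
\end{equation}
Its solution is continuous in $L^2$, and by Lemma \ref{lem:sde} there
is a constant $K_0$ with
\begin{equation}\label{eq:est}
\|y\|_S\le K_0\big(\|e\|+\|z\|+\|g\|+\|u\|\big).
\end{equation}
In particular, admissible triples are parametrized by
$(y(0),z,u)\in\R^n\times\cZ\times M^2_\F(\R^m)$.

\begin{lem}\label{lem:F}
The space $\cZ$ has an $F$-space topology for which the map
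$z\mapsto(z,\cC z)$ into $l^2_\F(\R^n)\times M^2_\F(\R^n)$ is
continuous.
\end{lem}

\begin{proof}
Let $c$ be the Banach space of convergent sequences in $\R^n$, and let
$L^0(c)$ be the $F$-space of predictable $c$-valued processes under
convergence in measure. Embed $\cZ$ in
$l^2_\F\times M^2_\F\times L^0(c)$ by
\[
z\longmapsto\Big(z,\ \cC z,\ \Big(\sum_{i\le p}C^iz^i\Big)_{p\ge1}\Big).
\]
A convergent sequence in the image has a subsequence along which all
three components converge a.e. In the limit, the third component is
still the sequence of partial sums formed from the first, and the
second is still its limit. So the image is closed.
\end{proof}

The basic mechanism is that a very small $z$ can produce a large drift.
For a subspace $R\subset\R^n$, let $\cG(R)$ be the closure in
$l^2_\F(\R^n)\times M^2_\F(\R^n)$ of
\[
\{(w,\cC w):\ w\in l^2_\F(R)\text{ is finite}\}.
\]
This space is stable under multiplication by indicators of time
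intervals. For each $(t,\omega)$ define
\begin{equation}\label{eq:V}
V_R=\Big\{k\in\R^n:\ \sum_i|\Pi_RC^{i*}k|^2<\infty\Big\}^\perp,
\qquad V=V_{\R^n}.
\end{equation}
Note that $V=\{0\}$ exactly where $\sum_i|C^i|^2<\infty$.

Under Assumption \ref{ass:const} we introduce three spaces of matrices.
Let $\fA$ be the algebra generated by $I,A,C^1,C^2,\dots$, and put
\begin{equation}\label{eq:S}
\cS=\Big\{Y\in\R^{n\times n}:\ \sum_i\la C^i,Y\ra^2<\infty\Big\}^\perp,
\qquad \fI=\fA\cS\fA.
\end{equation}
A matrix orthogonal to every $C^i$ is orthogonal to $\cS$. Hence $\cS$
lies in the span of the $C^i$, and $\fI$ is an ideal of $\fA$. Let
$C_0^i$ be the orthogonal projection of $C^i$ onto $\cS^\perp$. Then
\[
C^i-C^i_0\in\cS,\qquad C_0^i\in\fA,\qquad\sum_i|C_0^i|^2<\infty,
\]
the last by expansion in an orthonormal basis of $\cS^\perp$. We write
$\cC_0z=\sum_iC_0^iz^i$.

\begin{lem}\label{lem:graph}
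Let $R$ be a subspace of $\R^n$.

{\rm(i)} If $v\in M^2_\F(\R^n)$ and $v\in V_R$ a.e., then
$(0,v)\in\cG(R)$.

{\rm(ii)} Under Assumption \ref{ass:const}, we have $V_R=\cS R$, and
$(z,\cC_0z+v)\in\cG(R)$ for all $z\in l^2_\F(R)$ and
$v\in M^2_\F(\cS R)$.
\end{lem}

\begin{proof}
(i) Let $(\zeta,k)$ be orthogonal to $\cG(R)$. Testing with processes
$w$ that have one nonzero component gives
$\Pi_RC^{i*}k=-\Pi_R\zeta^i$ a.e.\ for each $i$. Since
$\zeta\in l^2_\F$, it follows that $k\perp V_R$ a.e. So $(\zeta,k)$ is
orthogonal to $(0,v)$, which proves (i).

(ii) We have $\la Y,kx^*\ra=\la Yx,k\ra$. Thus $k\perp\cS R$ if and
only if $kx^*\in\cS^\perp$ for all $x\in R$, that is,
$\sum_i\la x,C^{i*}k\ra^2<\infty$ for all $x\in R$. This says that
$k\perp V_R$. If $z$ is finite and $R$-valued, then
$\cC_0z+v-\cC z$ takes values in $\cS R$, so (i) gives
$(z,\cC_0z+v)\in\cG(R)$. The general case follows by truncating $z$,
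because $\cC_0$ is bounded.
\end{proof}

Still under Assumption \ref{ass:const}, define
\[
R_0=\R^n,\qquad R_{j+1}=\fA(\im D+\cS R_j).
\]
These subspaces are $\fA$-invariant and decreasing. Once two
consecutive ones agree, the sequence is constant, and this happens by
step $n$. Induction gives $R_j=\fA\im D+\fI^j\R^n$ for $j\ge1$. We set
\begin{equation}\label{eq:R}
R^-=\fA\im D,\qquad R^+=R_n=R^-+\fI^n\R^n,
\end{equation}
so that $R^+=\fA(\im D+\cS R^+)$.

\begin{lem}\label{lem:confine}
Under Assumption \ref{ass:const}, let $(y,z,u)\in\cA(0)$. Then $y$ and
all the $z^i$ take values in $R^+$. If the triple is finite, they take
values in $R^-$.
\end{lem}

\begin{proof}
Suppose that all the $z^i$ take values in $R_j$, and let
$Q=I-\Pi_{R_{j+1}}$. Invariance gives $QY=QYQ$ for $Y\in\fA$. Moreover
$QD=0$, and $Q\cC z=Q\cC_0z$ because
$(C^i-C^i_0)z^i\in\cS R_j\subset R_{j+1}$. Therefore
\begin{equation}\label{eq:quot}
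d(Qy)=-\Big[QA(Qy)+\sum_iQC_0^i(Qz^i)\Big]dt+Qz\,dX.
\end{equation}
Since $Qy(T)=0$, Lemma \ref{lem:bsde} yields $Qy=0$ and $Qz=0$. The
first claim follows by induction on $j$. If $z^i=0$ for $i>p$, take
$Q=I-\Pi_{R^-}$ and argue in the same way, with $1_{\{i\le p\}}C^i$ in
place of $C_0^i$.
\end{proof}

We now show that $R^+$ cannot be replaced by a smaller space. Let $R$
be a subspace that is invariant under $A$ and all the $C^i$. We call
$R$ \emph{steerable} if, whenever $0\le a<b\le T$, there is a constant
$K(a,b)$ with the following property. For every $e\in L^2(\F_a;R)$
there are $(z,g)\in\cG(R)$ and a control $u$, all vanishing outside
$(a,b]$, such that
\[
\|z\|+\|g\|+\|u\|\le K(a,b)\|e\|
\]
and the solution of \eqref{eq:fwd} satisfies $y(b)=0$. The next proof
adapts the duality behind Peng's rank condition for exact
controllability \cite{Pe}.

\begin{lem}\label{lem:steer}
Under Assumption \ref{ass:const}, both $R^+$ and $R^-$ are steerable.
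For $R^-$, one can take $z$ finite and $g=\cC z$.
\end{lem}

\begin{proof}
Put $\Theta=\Pi_{\cS R}$ if we are treating $R=R^+$, and $\Theta=0$ if
we are treating $R=R^-$. In both cases $R=\fA(\im D+\im\Theta)$. Choose
$p$ so that $C^1,\dots,C^p$ have the same span as the whole sequence.
Consider
\begin{gather*}
\dot\Sigma+A\Sigma+\Sigma A^*+\sum_{i\le p}C^i\Sigma C^{i*}
+DD^*+\Theta=0,\qquad\Sigma(b)=0,\\
dk=A^*k\,ds+\sum_{i\le p}C^{i*}k(s-)\,dX^i.
\end{gather*}
The matrix $\Sigma$ is symmetric. If $t<b$ and $k(t)=\kappa\in\R^n$,
It\^o's formula gives
\begin{equation}\label{eq:gram}
\la\Sigma(t)\kappa,\kappa\ra
=\E\int_t^b\big(|D^*k|^2+|\Theta k|^2\big)\,ds.
\end{equation}

We claim that $\ker\Sigma(t)=R^\perp$. The space $R^\perp$ is invariant
under $A^*$ and the $C^{i*}$. So if $\kappa\in R^\perp$, then $k$ stays
in $R^\perp$ and \eqref{eq:gram} vanishes. Conversely, suppose that
\eqref{eq:gram} vanishes, and let $U$ be the space of all $x$ such that
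$\la x,k\ra\equiv0$ on $[t,b)$ a.s. By right continuity, $U$ contains
$\im D+\im\Theta$. For $x\in U$, the drift $\la Ax,k\ra$ and the
integrands $\la C^ix,k(s-)\ra$, $i\le p$, of the zero semimartingale
$\la x,k\ra$ must vanish. Hence $U$ is $\fA$-invariant, so $R\subset U$
and $\kappa\perp R$. As $\Sigma(t)\ge0$, the claim follows, and
$\im\Sigma(t)=R$.

Now start $k$ from $k(a)=(\Sigma(a)|_R)^{-1}e$, and on $(a,b]$ set
\[
y=\Sigma k,\qquad z^i=1_{\{i\le p\}}\Sigma C^{i*}k(s-),\qquad
u=D^*k(s-),\qquad g=\cC z+\Theta k(s-).
\]
The product rule shows that \eqref{eq:fwd} holds, with $y(a)=e$ and
$y(b)=0$. The process $z$ is finite and $R$-valued, so
$(z,g)\in\cG(R)$ by Lemma \ref{lem:graph}. The required bound follows
from Lemma \ref{lem:sde}.
\end{proof}

Elements of $\cG(R)$ solve the state equation only approximately. The
last lemma removes the error exactly. It corrects the error on
intervals that accumulate at $T$, a device familiar from Dudley's
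representation theorem \cite{Du}.

\begin{lem}\label{lem:exact}
Let $R$ be steerable, $z'\in\cZ$ and $(z'',g'')\in\cG(R)$. Let $y$
solve \eqref{eq:fwd} on $[0,T]$ with $z=z'+z''$, $g=\cC z'+g''$ and a
control $u$. Then there is an admissible triple
$(\tilde y,\tilde z,\tilde u)$ with
\[
\tilde y(0)=y(0),\qquad\tilde y(T)=y(T).
\]
If $R$ can be steered with zero control, one can take $\tilde u=u$.
\end{lem}

\begin{proof}
For $j\ge0$ put
\[
t_j=T(1-2^{-j}),\quad I_j=(t_j,t_{j+1}],\quad K_j=K(t_j,t_{j+1}),\quad
\varepsilon_j=\frac{2^{-j}}{1+K_{j+1}}.
\]
We construct the triple on one interval after another, starting from
$\tilde y(0)=y(0)$. Suppose that it is defined up to $t_j$ and that
$e_j=\tilde y(t_j)-y(t_j)$ belongs to $L^2(\F_{t_j};R)$. Let
$(z_j,g_j,u_j)$ steer $e_j$ to zero on $I_j$, and let $y_j$ be the
corresponding solution of \eqref{eq:fwd}. By the definition of
$\cG(R)$, there is a finite $R$-valued process $w_j$, vanishing outside
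$I_j$, such that
\[
\beta_j=w_j-1_{I_j}z''-z_j,\qquad\alpha_j=\cC w_j-1_{I_j}g''-g_j
\]
satisfy $\|\alpha_j\|+\|\beta_j\|\le\varepsilon_j$. Both are
$R$-valued, since $R$ is invariant under the $C^i$.

On $I_j$, put $\tilde z=z'+w_j$ and $\tilde u=u+u_j$, and continue
$\tilde y$ forward by the state equation. Then $r=\tilde y-y-y_j$
satisfies
\[
dr=-[Ar+\alpha_j]\,dt+\beta_j\,dX,\qquad r(t_j)=0.
\]
Hence $e_{j+1}=r(t_{j+1})$ is $R$-valued and
$\|e_{j+1}\|\le K_0\varepsilon_j$. This completes the induction, and it
shows that
\[
\|z_{j+1}\|+\|g_{j+1}\|+\|u_{j+1}\|
\le K_{j+1}K_0\varepsilon_j\le K_02^{-j}.
\]

For each $t<T$, the sequences $\tilde z(t)$ and $z'(t)$ differ in
finitely many places. So the series $\cC\tilde z$ converges a.e. The
sums
\[
\tilde z-z=\sum_j(z_j+\beta_j),\qquad
\cC\tilde z-g=\sum_j(g_j+\alpha_j),\qquad
\tilde u-u=\sum_ju_j
\]
converge absolutely in norm. Thus $\tilde z\in\cZ$, $\tilde u$ is a
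control, and $\tilde y$ extends to a process in $S^2_\F$ on $[0,T]$.
By continuity in $L^2$, we get $\tilde y(T)-y(T)=\lim_je_j=0$.
\end{proof}

\section{Necessary and sufficient solvability conditions}

We now answer Problem \ref{pro:main}. A prescribed control $u$ can be
removed from \eqref{eq:state} by subtracting the solution of
$dy^0=-(Ay^0+Du)\,dt$, $y^0(0)=0$. This only translates $\xi$.
Statements about a prescribed control therefore reduce to the case
$D=0$.

\begin{thm}\label{thm:well}
Under Assumption \ref{ass:bdd}, fix a control $u$. Equation
\eqref{eq:state} has exactly one solution for every
$\xi\in L^2(\F_T;\R^n)$ if and only if $\sum_i|C^i|^2$ is essentially
bounded.
\end{thm}

\begin{proof}
Sufficiency is Lemma \ref{lem:bsde}. For necessity, take $D=0$. By
Lemma \ref{lem:F} and \eqref{eq:est}, the map $(y(0),z)\mapsto y(T)$ is
a continuous linear bijection from the $F$-space $\R^n\times\cZ$ onto
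$L^2(\F_T;\R^n)$. Its inverse is continuous, so every solution
satisfies
\begin{equation}\label{eq:open}
\|\cC z\|\le K\|y(T)\|.
\end{equation}

Let $z$ be finite and bounded, and let $r_j:[0,T]\to\{-1,1\}$ tend
weakly to zero in $L^2(0,T)$. Apply \eqref{eq:open} to the solution
with $y(0)=0$ and integrand $r_jz$. The left side is $\|\cC z\|$. The
terminal value is the sum of the responses to the noise and to the
drift. The first has norm at most $K_0\|z\|$. The second equals
\[
-\int_0^T\Psi(T,t)\,r_j(t)\,\cC z(t)\,dt,
\]
where $\Psi$ is the pathwise fundamental matrix of $\dot y=-Ay$. It is
uniformly bounded and tends to zero a.s. Hence
$\|\cC z\|\le KK_0\|z\|$.

For a unit vector $e$, put $s=\sum_{i\le p}|C^{i*}e|^2$ and
$\Lambda=\{s>(KK_0)^2\}$. Choose
$z^i=1_\Lambda1_{\{i\le p\}}C^{i*}e$. Then $\la e,\cC z\ra=1_\Lambda s$,
and so
\[
\E\int_0^T1_\Lambda s^2\,dt\le(KK_0)^2\,\E\int_0^T1_\Lambda s\,dt.
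\]
Thus $\Lambda$ is null. Let $p\to\infty$ and sum over an orthonormal
basis of vectors $e$.
\end{proof}

Without the Lipschitz condition, one of the two properties must
therefore fail. We consider uniqueness first.

\begin{thm}\label{thm:unique}
Under Assumption \ref{ass:const}, fix $u$ and $\xi$. The set of initial
values $y(0)$ of the solutions of \eqref{eq:state} is either empty or a
translate of $\fI^n\R^n$. Moreover, the following are equivalent:

{\rm(i)} equation \eqref{eq:state} has at most one solution for each
$u$ and $\xi$;

{\rm(ii)} $\fI^n=\{0\}$;

{\rm(iii)} $\sum_i(\tr C^iY)^2<\infty$ for every $Y\in\fA$.
\end{thm}

\begin{proof}
By linearity, we may take $D=0$ and $\xi=0$. Then $R^+=\fI^n\R^n$. By
Lemma \ref{lem:confine}, every solution takes values in $R^+$.
Conversely, let $x\in R^+$. Lemma \ref{lem:steer} steers $x$ to zero on
$[0,T]$, and Lemma \ref{lem:exact} with $z'=0$ then gives a solution
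with $y(0)=x$ and $y(T)=0$. This proves the first assertion and the
equivalence of (i) and (ii).

By \eqref{eq:S}, condition (iii) says that $\tr SY=0$ for all
$S\in\cS$ and $Y\in\fA$. Since the trace is cyclic, this means that the
trace vanishes on $\fI$. That is the case under (ii), because all
elements of $\fI$ are then nilpotent. Conversely, suppose that the
trace vanishes on $\fI$. For $Z\in\fI$ we have $\tr Z^j=0$ for all
$j\ge1$, so $Z$ is nilpotent. Levitzki's theorem gives (ii).
\end{proof}

For existence, recall that $V=\cS\R^n$ and $R_1=\fA(\im D+V)$. Define
\[
\cD=\Big\{\zeta\in l^2(\R^n):\ \sum_iC^i\zeta^i\text{ converges}\Big\}.
\]

\begin{thm}\label{thm:exist}
Under Assumption \ref{ass:const}, every $\xi\in L^2(\F_T;\R^n)$ is
feasible if and only if
\begin{equation}\label{eq:crit}
\cD+l^2(R_1)=l^2(\R^n).
\end{equation}
Condition \eqref{eq:crit} implies the rank condition
\begin{equation}\label{eq:rank}
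\cS R_1=V.
\end{equation}
The two conditions are equivalent if $(C^i)$ is the sum of a periodic
sequence and a square summable one. For a prescribed control, the same
statements characterize solvability for every $\xi$, with $R_1$
replaced by $\fA V$.
\end{thm}

\begin{proof}
\emph{Step 1: \eqref{eq:crit} implies \eqref{eq:rank}.}
Let $k\perp\cS R_1$. The series $\sum_i\la C^{i*}k,\zeta^i\ra$
converges for $\zeta\in\cD$ by definition. It converges for
$\zeta\in l^2(R_1)$ because $\cS R_1=V_{R_1}$. So it converges for all
$\zeta\in l^2(\R^n)$. By the uniform boundedness principle,
$\sum_i|C^{i*}k|^2<\infty$, that is, $k\perp V$. As $\cS R_1\subset V$,
this proves \eqref{eq:rank}. Note that \eqref{eq:rank} gives
$R_2=R_1$, and hence $R^+=R_1$.

\emph{Step 2: necessity of \eqref{eq:crit}.}
Regard $\zeta\in l^2(\R^n)$ as a constant process, and solve
\[
d\bar y=-[A\bar y+\cC_0\zeta]\,dt+\zeta\,dX,\qquad\bar y(0)=0.
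\]
Choose $(y,z,u)\in\cA(\bar y(T))$, and let $Q=I-\Pi_{R_1}$. Both
$(Qy,Qz)$ and $(Q\bar y,Q\zeta)$ solve \eqref{eq:quot}, and their
terminal values agree. By Lemma \ref{lem:bsde}, $Qz=Q\zeta$ a.e. So for
almost every $(t,\omega)$ we have $z(t,\omega)\in\cD$ and
$\zeta-z(t,\omega)\in l^2(R_1)$.

\emph{Step 3: sufficiency of \eqref{eq:crit}.}
Given $\xi$, use Lemma \ref{lem:bsde} to solve
\[
dy=-[Ay+\cC_0z]\,dt+z\,dX,\qquad y(T)=\xi.
\]
The space $\cD$ is a Banach space under the norm
$\|\zeta\|+\sup_p|\sum_{i\le p}C^i\zeta^i|$. Addition maps
$\cD\times l^2(R_1)$ onto $l^2(\R^n)$. Applying a Bartle--Graves right
inverse at each $(t,\omega)$, we obtain $z=z'+z''$ with $z'\in\cZ$ and
$z''\in l^2_\F(R_1)$. Write $\cC_0z=\cC z'+g''$, where
\[
g''=\cC_0z''+(\cC_0z'-\cC z').
\]
The last term lies in $M^2_\F(V)$, and $V=\cS R_1$ by Step 1. Hence
$(z'',g'')\in\cG(R_1)$ by Lemma \ref{lem:graph}. Since $R_1=R^+$ is
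steerable, Lemma \ref{lem:exact} shows that $\xi$ is feasible.

\emph{Step 4: the periodic case.}
Let $\sum_i|C^i-\bar C^i|^2<\infty$, where $(\bar C^i)$ has period
$\ell$. Then $\cS$ is the span of $\bar C^1,\dots,\bar C^\ell$. Under
\eqref{eq:rank}, the map
\[
(R_1)^\ell\to V,\qquad
(x_1,\dots,x_\ell)\mapsto\sum_{i\le\ell}\bar C^ix_i,
\]
is onto. Fix a linear right inverse. Given $\zeta\in l^2(\R^n)$, apply
it to the sum of $\bar C^i\zeta^i$ over each period. This produces
$w\in l^2(R_1)$ such that $\bar C^i(\zeta^i-w^i)$ sums to zero over
each period. The terms tend to zero, so this series converges. The
series $\sum_i(C^i-\bar C^i)(\zeta^i-w^i)$ converges absolutely. Hence
$\zeta-w\in\cD$.

The last assertion of the theorem is the case $D=0$.
\end{proof}

In general, \eqref{eq:rank} is weaker than \eqref{eq:crit}. Take $n=2$,
$A=0$, $D=0$ and $C^i=i^{-1/2}e_1e_1^*+e_1e_2^*$, where $e_1,e_2$ is
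the standard basis. Then $V=R_1=\cS R_1=\R e_1$. For
$\zeta^i=i^{-3/4}e_2$, the partial sums $\sum_{i\le p}C^i\zeta^i$ grow
like $p^{1/4}$. Those of an element of $l^2(R_1)$ are
$O(\sqrt{\log p})$, so \eqref{eq:crit} fails.

Typically, the equation imposes no relation at all between its
endpoints.

\begin{cor}\label{cor:generic}
Suppose that one of the following holds:

{\rm(a)} Assumption \ref{ass:const} holds and $\fA V=\R^n$;

{\rm(b)} Assumption \ref{ass:bdd} holds and $V=\R^n$ a.e.

\noindent Then, for every $u$, $\xi$ and $x\in\R^n$, equation
\eqref{eq:state} has a solution with $y(0)=x$. For any constant
matrices $C^i$ with $\sum_i|C^i|^2=\infty$, condition {\rm(a)} holds
for all $A$ outside a proper algebraic subset of $\R^{n\times n}$.
\end{cor}

\begin{proof}
We may take $D=0$. In case (a), $R_1=\R^n$, and hence
$\fI^n\R^n=\R^n$. Theorems \ref{thm:unique} and \ref{thm:exist} apply.

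In case (b), Lemma \ref{lem:graph}(i) shows that $\cG(\R^n)$ is the
whole of $l^2_\F\times M^2_\F$. The space $\R^n$ is steerable: take
$y(t)=e(b-t)/(b-a)$, $z=0$ and $g=-\dot y-Ay$. Now apply Lemma
\ref{lem:exact}, with $z'=0$, to
$y(t)=\E[\xi|\F_t]+(1-t/T)(x-\E\xi)$.

For the last assertion, choose $0\ne v\in V$. Then (a) holds whenever
$\det(v,Av,\dots,A^{n-1}v)\ne0$, and this determinant is a nonzero
polynomial in $A$.
\end{proof}

\begin{exa}\label{ex:two}
Let $n=2$, $D=0$, $C^i=0$ for $i\le d$, and
\[
C^i=\begin{pmatrix}0&1\\0&0\end{pmatrix}\quad(i>d),\qquad
A=\begin{pmatrix}0&0\\ \varepsilon&0\end{pmatrix}.
\]
Here $V=\R e_1$. If $\varepsilon=0$, then $\fI^2=\{0\}$ and
$\cS\fA V=\{0\}$. So solutions are unique, but some terminal values
have none. If $\varepsilon\ne0$, then $\fA V=\R^2$. So every terminal
value is reached from every initial value.
\end{exa}

\begin{exa}\label{ex:atom}
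Let $n=1$ and $x_0\ne0$, and let the coefficient attached to $H^i$ be
$C^{d+i}=x_0\pi_{i-1}(x_0)$. For finite $z$, the sum
$\sum_iC^{d+i}z^{d+i}$ is the jump of $y$ that a jump of $L$ of size
$x_0$ would cause. The measure $\mu$ has an exponential moment, so it
is determined by its moments. For such a measure,
$\sum_i\pi_i(x_0)^2$ is finite if and only if $\mu(\{x_0\})>0$
\cite[Chapter 2]{Ak}. Thus the equation is well posed if $\nu$ has an
atom at $x_0$. Otherwise, Corollary \ref{cor:generic} shows that it has
a solution with any prescribed $y(0)$ and $\xi$.
\end{exa}

\section{Applications to BLQ problems}

We now minimize
\begin{equation}\label{eq:cost}
J=\la My(0),y(0)\ra+\E\int_0^T\Big[\la Ey,y\ra
+\sum_i\la G^iz^i,z^i\ra+\la Nu,u\ra\Big]dt.
\end{equation}
A control need not determine a state, so the minimization is over
admissible triples, and the value is $\hat J(\xi)=\inf_{\cA(\xi)}J$.
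When $\sum_i|C^i|^2$ is bounded, this is the BLQ problem of \cite{TZ}.
We use the following assumptions.

\begin{ass}\label{ass:w}
The deterministic matrix $M$ and the predictable processes $E$, $G^i$
and $N$ are symmetric. For some $\delta>0$, they all lie between
$\delta I$ and $\delta^{-1}I$.
\end{ass}

\begin{ass}\label{ass:V}
The subspace $V$ in \eqref{eq:V} does not depend on $(t,\omega)$. With
$\Pi=\Pi_V$ and $P=I-\Pi$, the process $\sum_i|PC^i|^2$ is bounded.
\end{ass}

\begin{ass}\label{ass:feas}
Every $\xi\in L^2(\F_T;\R^n)$ is feasible.
\end{ass}

For constant coefficients, Assumption \ref{ass:V} is automatic, and
Assumption \ref{ass:feas} is condition \eqref{eq:crit}. For random
coefficients with $V=\R^n$, both assumptions hold, by Corollary
\ref{cor:generic}.

Identify a triple with the point $(y(0),y,z,u)$ of the Hilbert space
\[
\mathbb H=\R^n\times M^2_\F(\R^n)\times l^2_\F(\R^n)\times M^2_\F(\R^m).
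\]
For a general $h=(x,y,z,u)\in\mathbb H$, define $J(h)$ by
\eqref{eq:cost} with $x$ in place of $y(0)$. Under Assumption
\ref{ass:w}, $\sqrt J$ is an equivalent Hilbert norm on $\mathbb H$.
Let $\cB(\xi)$ be the set of $h\in\mathbb H$ for which the process
\begin{equation}\label{eq:eta}
\eta(t)=Px-\int_0^t\Big[PAy+\sum_iPC^iz^i+PDu\Big]ds+\int_0^tPz\,dX
\end{equation}
satisfies $\eta=Py$ a.e.\ and $\eta(T)=P\xi$. In other words, only the
projection of the state equation onto $V^\perp$ is imposed. The set
$\cB(\xi)$ is a closed affine subspace. It contains $\cA(\xi)$, and it
depends only on $P\xi$.

Writing $\theta=\Pi y$, $\gamma=\Pi z$ and $\zeta=Pz$, we can express
the constraint as
\begin{equation}\label{eq:red}
d\eta=-\Big[PA(\eta+\theta)+\sum_iPC^i(\zeta^i+\gamma^i)+PDu\Big]dt
+\zeta\,dX,\qquad\eta(T)=P\xi,
\end{equation}
together with $Px=\eta(0)$. This is a Lipschitz BSDE in $V^\perp$. By
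Lemma \ref{lem:bsde}, the parameters $(\Pi x,\theta,\gamma,u)$ can be
chosen freely. They determine one point of $\cB(\xi)$, which is a
bounded linear function of them and of $P\xi$. Minimizing over
$\cB(\xi)$ is therefore a Lipschitz BLQ problem in dimension
$n-\dim V$, with $\theta$ and $\gamma$ as additional controls.

\begin{lem}\label{lem:dense}
Under Assumptions \ref{ass:V} and \ref{ass:feas}, $\cA(\xi)$ is dense
in $\cB(\xi)$.
\end{lem}

\begin{proof}
Since $\cA(\xi)$ is not empty, it suffices by translation to treat
$\xi=0$. Fix a point $h\in\cB(0)$ with parameters
$(\Pi x,\theta,\gamma,u)$.

We first replace $\theta$ by a semimartingale. For $\rho\ge1/T$, solve
$d\theta_\rho=\rho(\theta-\theta_\rho)\,dt+\gamma\,dX$ with
$\theta_\rho(0)=\Pi x$. Explicitly,
\[
\theta_\rho(t)=e^{-\rho t}\Pi x
+\int_0^t\rho e^{-\rho(t-s)}\theta(s)\,ds
+\int_0^te^{-\rho(t-s)}\gamma(s)\,dX(s).
\]
The first and third terms have squared $M^2_\F$-norms at most
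$|x|^2/(2\rho)$ and $\|\gamma\|^2/(2\rho)$. The second tends to
$\theta$ in $M^2_\F$ as $\rho\to\infty$. Put
$\chi_\rho(t)=\min\{1,\rho(T-t)\}$. The process $\chi_\rho\theta_\rho$
starts at $\Pi x$ and ends at $0$. Its drift is in $M^2_\F(V)$, and its
martingale integrand is $\chi_\rho\gamma$. Moreover,
$(\chi_\rho\theta_\rho,\chi_\rho\gamma)\to(\theta,\gamma)$.

The points of $\cB(0)$ with parameters
$(\Pi x,\chi_\rho\theta_\rho,\chi_\rho\gamma,u)$ thus converge to $h$.
We may therefore assume that $h=(y(0),y,z,u)$, where $y$ solves
\eqref{eq:fwd} for some $g\in M^2_\F(\R^n)$, and
\[
y(T)=0,\qquad Pg=\sum_iPC^iz^i.
\]

Let $z_p$ be the truncation of $z$ to its first $p$ components. By
Lemma \ref{lem:graph}(i), $(z_p,P\cC z_p+\Pi g)\in\cG(\R^n)$. Letting
$p\to\infty$ gives $(z,g)\in\cG(\R^n)$. Hence, by \eqref{eq:est}, there
are admissible triples $h_j\to h$ whose terminal values $\xi_j$ tend to
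zero in $L^2$.

By Assumption \ref{ass:feas}, the map $(y(0),z,u)\mapsto y(T)$ is a
continuous linear surjection from the $F$-space
$\R^n\times\cZ\times M^2_\F(\R^m)$ onto $L^2(\F_T;\R^n)$. It is
therefore open, and there are $h_j'\in\cA(\xi_j)$ with $h_j'\to0$ in
$\mathbb H$. Then $h_j-h_j'$ belongs to $\cA(0)$ and converges to $h$.
\end{proof}

\begin{thm}\label{thm:value}
Under Assumptions \ref{ass:w}--\ref{ass:feas}, the functional $J$ has a
unique minimizer $\bar h$ on $\cB(\xi)$, and the following hold.

{\rm(i)} We have $\hat J(\xi)=J(\bar h)$, and every minimizing sequence
in $\cA(\xi)$ converges to $\bar h$ in $\mathbb H$.

{\rm(ii)} The value depends only on $P\xi$. There is $K>0$, independent
of $\xi$, such that
\[
K^{-1}\,\E|P\xi|^2\le\hat J(\xi)\le K\,\E|P\xi|^2.
\]

{\rm(iii)} Among the terminal values with a given projection $P\xi$, at
most one has an optimal triple. In particular, if $\xi\ne0$ takes
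values in $V$, then $\hat J(\xi)=0$ and the infimum is not attained.
\end{thm}

\begin{proof}
The point $\bar h$ is the point of least $\sqrt J$-norm in a nonempty
closed affine subspace. It is unique, and
$J(h)=J(\bar h)+J(h-\bar h)$ for $h\in\cB(\xi)$. Together with Lemma
\ref{lem:dense}, this gives (i).

The set $\cB(\xi)$ depends only on $P\xi$, and hence so does $\bar h$.
The upper bound in (ii) follows by choosing all parameters zero in
\eqref{eq:red}. The lower bound follows from \eqref{eq:eta}, which
bounds $\|\eta(T)\|$ by a constant times $\|h\|$.

By (i), an optimal triple exists if and only if $\bar h\in\cA(\xi)$. An
admissible triple determines its terminal value, so this happens for at
most one $\xi$ with the given projection. If $P\xi=0$, then
$\bar h=0\in\cA(0)$.
\end{proof}

Turning components of the state into controls is the idea of Goh's
transformation \cite{Go} for problems with a control that costs
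nothing. Here every weight is uniformly positive, and the costless
drift is supplied by the Teugels martingales of large index.

We next characterize $\bar h$. Consider the projected Hamilton system
\begin{equation}\label{eq:ham}
\left\{
\begin{aligned}
&(x,y,z,u)\in\cB(\xi),\\
&dk=(A^*k-2Ey)\,dt+\sum_i\big(C^{i*}k(t-)-2G^iz^i\big)\,dX^i,\\
&k(0)=-2Mx,\qquad u=\tfrac12N^{-1}D^*k(t-),
\end{aligned}
\right.
\end{equation}
where $k\in S^2_\F(\R^n)$ and its martingale integrand is required to
lie in $l^2_\F(\R^n)$. With $\cA(\xi)$ in place of $\cB(\xi)$, we call
it the unprojected system. The latter is the system of \cite{TZ},
except that the formula for $u$ is printed there with a minus sign.
Differentiating the Hamiltonian of \cite{TZ} gives the sign used here.

\begin{thm}\label{thm:ham}
Under Assumptions \ref{ass:w}--\ref{ass:feas}, system \eqref{eq:ham}
has a unique solution for every $\xi$. This solution satisfies
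$(x,y,z,u)=\bar h$, and $k$ takes values in $V^\perp$. The unprojected
system is solvable if and only if $\xi$ has an optimal triple. It is
solvable for every $\xi$ if and only if $V=\{0\}$.
\end{thm}

\begin{proof}
Fix $h=(x,y,z,u)\in\cB(\xi)$, and write
\[
a=A^*k-2Ey,\qquad b^i=C^{i*}k(t-)-2G^iz^i.
\]
Since $\sum_i|C^{i*}P|^2$ is bounded, Lemma \ref{lem:sde} gives a
unique $k\in S^2_\F(V^\perp)$ with
\begin{equation}\label{eq:adj}
dk=Pa\,dt+\sum_iPb^i\,dX^i,\qquad k(0)=-2PMx.
\end{equation}
For this $k$ we have $b\in l^2_\F(\R^n)$. Let
$h'=(x',y',z',u')\in\cB(0)$, with associated process $\eta'$. It\^o's
formula for $\la k,\eta'\ra$ yields
\[
0=-2\la Mx,Px'\ra+\E\int_0^T\Big[\la a,Py'\ra-\la A^*k,y'\ra
-\la D^*k,u'\ra
+\sum_i\big(\la b^i,Pz'^i\ra-\la C^{i*}k,z'^i\ra\big)\Big]dt.
\]
Adding this to the derivative of $J$ at $h$ in the direction $h'$, we
find
\[
J'(h)h'=2\la Mx,\Pi x'\ra+\E\int_0^T\Big[\la2Nu-D^*k,u'\ra
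-\la a,\Pi y'\ra-\sum_i\la b^i,\Pi z'^i\ra\Big]dt.
\]
The parameters $(\Pi x',\Pi y',\Pi z',u')$ are arbitrary. Hence
$h=\bar h$ if and only if
\begin{equation}\label{eq:stat}
\Pi Mx=0,\qquad\Pi a=0,\qquad\Pi b^i=0\ \ (i\ge1),\qquad2Nu=D^*k.
\end{equation}
Equations \eqref{eq:adj} and \eqref{eq:stat} together imply
\eqref{eq:ham}. This proves existence.

Conversely, let $(h,k)$ solve \eqref{eq:ham}. Both $(b^i)$ and
$(G^iz^i)$ are square summable a.e., so $\sum_i|C^{i*}k|^2<\infty$ a.e.
By \eqref{eq:V}, $\Pi k=0$ a.e., and by continuity in $L^2$ this holds
at every time. The initial value, the drift and the integrands of
$\Pi k$ therefore vanish. So \eqref{eq:adj} and \eqref{eq:stat} hold,
which gives $h=\bar h$ and determines $k$.

The unprojected system is thus solvable exactly when
$\bar h\in\cA(\xi)$. If $V=\{0\}$, then $\cA(\xi)=\cB(\xi)$. If
$V\ne\{0\}$, Theorem \ref{thm:value}(iii) provides terminal values
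without a solution.
\end{proof}

For instance, take $n=m=1$, $A=0$ and $D=C^i=1$, with all weights equal
to $1$. These coefficients have a common bound. Yet the value is zero
for every $\xi$, and only $\xi=0$ has an optimal triple. So the BLQ
results of \cite{TZ} do not extend to coefficients that are bounded
only term by term.

Finally, we ask whether the value can be computed with finitely many
martingales. Let $\hat J_p(\xi)$ be the infimum of $J$ over the triples
in $\cA(\xi)$ with $z^i=0$ for $i>p$. It decreases in $p$ to the
infimum over all finite triples in $\cA(\xi)$. This limit is finite,
for example, for every deterministic $\xi$.

\begin{thm}\label{thm:gap}
Under Assumptions \ref{ass:const} and \ref{ass:w}, the following are
equivalent:

{\rm(i)} $\lim_p\hat J_p(\xi)=\hat J(\xi)$ for every $\xi$ for which
the limit is finite;

{\rm(ii)} $\fI^n\R^n\subset\fA\im D$.
\end{thm}

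\begin{proof}
By \eqref{eq:R}, condition (ii) says that $R^+=R^-$. Suppose that it
holds, and call this space $R$. If the limit in (i) is finite, then
$\cA(\xi)$ is the translate of $\cA(0)$ by a finite triple. So it
suffices to approximate each $(y,z,u)\in\cA(0)$ in $\mathbb H$ by
finite elements of $\cA(0)$.

By Lemma \ref{lem:confine}, $y$ and $z$ are $R$-valued, so
$v=\cC z-\cC_0z$ belongs to $M^2_\F(\cS R)$. For $a<T$, solve in $R$
the Lipschitz BSDE
\[
dy_a=-\big[Ay_a+\cC_0z_a+1_{[0,a]}(v+Du)\big]dt+z_a\,dX,
\qquad y_a(T)=0.
\]
By Lemma \ref{lem:bsde}, the solution vanishes on $[a,T]$ and converges
to $(y,z)$ as $a\uparrow T$. Fix $a$. By Lemma \ref{lem:graph}(ii), the
pair $(z_a,\cC_0z_a+1_{[0,a]}v)$ is a limit of pairs $(w_j,\cC w_j)$
with $w_j$ finite and $R$-valued. Run the state equation forward on
$[0,a]$ from $y_a(0)$, using $w_j$ and $u$. The states at time $a$ are
$R$-valued and tend to zero in $L^2$. Since $R=R^-$, Lemma
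\ref{lem:steer} steers them to zero on $(a,T]$ by finite triples whose
norms tend to zero. The resulting finite elements of $\cA(0)$ converge
to $(y_a(0),y_a,z_a,1_{[0,a]}u)$. Letting $a\uparrow T$ proves (i).

Suppose now that there is $x\in R^+\setminus R^-$. Lemmas
\ref{lem:steer} and \ref{lem:exact} give $h=(x,y,z,u)\in\cA(0)$. By
Lemma \ref{lem:graph}(ii), $(z,\cC z)\in\cG(\R^n)$. So there are finite
admissible triples $h_j\to h$ with initial value $x$. Let $\xi_j$ be
their terminal values. Since $h_j-h\in\cA(\xi_j)$, we have
$\hat J(\xi_j)\to0$. On the other hand, by Lemma \ref{lem:confine},
every finite triple in $\cA(\xi_j)$ has its initial value in $x+R^-$.
Therefore
\[
0<\delta\,\mathrm{dist}(x,R^-)^2\le\lim_p\hat J_p(\xi_j)
\le J(h_j)<\infty,
\]
and (i) fails for large $j$.
\end{proof}

The loss of dimension in Theorem \ref{thm:value} does not depend on a
control having several states. In Example \ref{ex:two}, take
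$\varepsilon=0$, $m=1$ and $D=e_2$. Each control then has at most one
state. Since $R^-=\R^2$, every terminal value is feasible and there is
no truncation gap. Nevertheless, the value is independent of the first
component of $\xi$.

To sum up, for constant coefficients the ideal $\fI$ decides uniqueness
and the truncation gap, and condition \eqref{eq:crit} decides
existence. Under Assumptions \ref{ass:w}--\ref{ass:feas}, the projected
Hamilton system \eqref{eq:ham} gives the value of the BLQ problem and
the limit of all its minimizing sequences.

\end{document}
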